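# Differentially Private Substring Mining with Mismatches and Edits: Near-Linear Time and the Price of Each Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $n$ users each contribute a string of length at most $\ell$. Bernardini et al. (PODS'25) release all exact substring frequencies under $\varepsilon$-differential privacy with error $\tilde O(\ell/\varepsilon)$. Guo, Holland and Wu find the frequent substrings in near-linear time. We achieve both for *approximate* occurrences. For every fixed $k$, a near-linear-time $\varepsilon$-differentially private algorithm releases, for all patterns at once, the number of occurrences with at most $k$ mismatches or at most $k$ edits. Its additive error is $\tilde O(\ell/\varepsilon)$.

We also determine the price of a mismatch. Up to a fixed power of $\log n$ that does not depend on $k$, the optimal error over an alphabet $\Sigma$ is
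$$\frac{\ell}{\varepsilon}\bigl(\min\{|\Sigma|,\log n\}\cdot\log n\bigr)^{k/2}.$$
Over constant alphabets the overhead is $n^{o(1)}$ for $k=o(\log n)$ and becomes polynomial at $k=\Theta(\log n)$. Finally, counting users in place of occurrences requires error $\Omega(\ell^{1+k/2}/\varepsilon)$ over large alphabets. Thus one mismatch polynomially separates two problems whose errors agree, up to logarithmic factors, for exact matching.

## 1 Introduction

Recurring patterns in sequence data seldom recur exactly. Copies of a genomic motif carry mutations, phrases contain typing errors, and trips along one route skip a stop. The useful statistic is therefore the number of places where a pattern occurs with a few errors. When the sequences belong to individuals, this statistic should be released with differential privacy.

The existing theory treats exact occurrences. Bernardini, Bille, Gørtz and Steiner [2] release all substring frequencies with error $\tilde O(\ell/\varepsilon)$ and show that this is nearly optimal. Guo, Holland and Wu [11] mine the frequent substrings in near-linear time, and propose extending their methods to richer patterns.

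These results do not give good approximate frequencies. A pattern can have many approximate occurrences while each of its variants is too rare to be reported. Summing the estimates of all variants multiplies the error bound by as much as $(\ell|\Sigma|)^k$. General query-release mechanisms [9, 22] have error growing as $\sqrt n$ and take time exponential in $\ell$.

> *Research Question: Can all frequencies with $k$ mismatches or edits be released with error $\tilde O(\ell/\varepsilon)$ in near-linear time? What does each additional mismatch cost?*

**Our Contributions.** We answer the first question positively and give matching rates for the second. Write $L$ for a logarithm of the input size.

**Theorem 1.1 (Informal version of Theorem 4.1 and Corollary 6.2).** *For every fixed $k$, all $k$-mismatch frequencies and all $k$-edit frequencies can be released under $\varepsilon$-differential privacy with error $\tilde O(\ell/\varepsilon)$ in time $\tilde O(n\ell+|\Sigma|)$. Each mismatch multiplies the error by $\sqrt L$ over constant alphabets and by $L$ over large ones, and each edit multiplies it by $L$. Both rates for mismatches are optimal, as is the rate for edits over large alphabets.*

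| Reference | Errors allowed | Additive error | Time |
|---|---|---|---|
| [2], summed over variants | $k$ mismatches | $\tilde O(\ell^{k+1}\lvert\Sigma\rvert^k/\varepsilon)$ | polynomial |
| [9, 22] | either kind | $\tilde O(\ell^2\sqrt{n/\varepsilon})$ | at least exponential in $\ell$ |
| Theorem 4.1 | $k$ mismatches | $O(\frac\ell\varepsilon L^4(L\min\{\lvert\Sigma\rvert,L\})^{k/2})$ | $\tilde O(n\ell+\lvert\Sigma\rvert)$ |
| Corollary 6.2 | $k$ mismatches | $\Omega(\frac\ell\varepsilon L^{-3}(L\min\{\lvert\Sigma\rvert,L\})^{k/2})$ | any |
| Theorem 4.1 | $k$ edits | $O(\frac\ell\varepsilon L^{k+4})$ | $\tilde O(n\ell+\lvert\Sigma\rvert)$ |
| Corollary 6.2 | $k$ edits, large $\Sigma$ | $\Omega(\frac\ell\varepsilon L^{k-3})$ | any |

*Table 1. Bounds for fixed $k$. The lower bounds hold in the parameter range of Corollary 6.2.*

Our upper and lower bounds differ by $L^7$ for every fixed $k$. They identify the cost per mismatch, but not the exact logarithmic power for a particular $k$.

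Two further results mark the limits of such guarantees. Over constant alphabets and for $k$ up to a small multiple of $\log n$, the optimal overhead is $(\Theta(L/k))^{k/2}$, again up to a fixed power of $L$. For *document* frequencies, which count each user at most once, one mismatch already forces error $\Omega(\ell^{3/2}/\varepsilon)$ over large alphabets (Theorem 6.3).

**Algorithm Overview.** We first run the algorithm of [11] to obtain a trie of exactly frequent substrings. Using this trie, we map each suffix $x$ of a user's string and each pattern $P$ to sparse vectors whose inner product says whether $x$ matches $P$. We then release a noisy sum of the suffix vectors.

For mismatches, the trie serves as a *next-symbol predictor*. Two nearby strings can be merged by resolving each mismatch in favor of the symbol that the predictor prefers. Only one string changes at each mismatch, and only at a position where it was mispredicted. There are few such positions, and this gives the factor $\sqrt L$.

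For edits, we cut an alignment into at most $k+1$ pieces. In each piece one of the two strings agrees with a node of the trie, so the other can evaluate that piece alone.

**Organization.** Sections 2 and 3 give definitions and tools. Section 4 describes the algorithm and Section 5 analyzes it. Section 6 proves the lower bounds and Section 7 concludes. The appendices contain two deferred proofs and related work.

## 2 Problem Setup

### 2.1 Notation

A dataset $\mathcal D$ consists of $n$ strings from $\Sigma^{1:\ell}$, the nonempty strings of length at most $\ell$. We assume $\ell,|\Sigma|\ge2$, $k\ge1$, $0<\varepsilon\le1$ and $0<\beta<1$. We write $\log$ for the binary logarithm and set
$$L=\lceil\log(2n\ell|\Sigma|/\beta)\rceil .$$
The notation $O_k$ hides factors depending only on $k$, and $\|\cdot\|$ is the Euclidean norm. Running times assume unit-cost real arithmetic and sampling.

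### 2.2 Privacy Guarantee

Two datasets are *neighbors* if they differ in one user's string. An algorithm $\mathcal M$ is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in E]$ for all neighbors $\mathcal D,\mathcal D'$ and all events $E$.

### 2.3 Differentially Private Approximate Substring Mining

We use two predicates on a string $x$ and a pattern $P\in\Sigma^{1:\ell}$.

- $\mathrm{ham}(x,P)=1$ if $|x|\ge|P|$ and $x[1..|P|]$ is within Hamming distance $k$ of $P$.
- $\mathrm{ed}(x,P)=1$ if some prefix of $x$ is within edit distance $k$ of $P$.

The frequencies $f^H(P)$ and $f^E(P)$ are the sums of these predicates over all nonempty suffixes of all strings in $\mathcal D$. Thus they count starting positions, and $f^H\le f^E$. Estimates $\tilde f$ of either frequency $f$ have *error $\alpha$* if $|\tilde f(P)-f(P)|\le\alpha$ for all $P\in\Sigma^{1:\ell}$.

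Such estimates solve the mining problem at every threshold $t$, at no further privacy cost. Starting from the empty string, keep a one-symbol extension of a kept string whenever its estimate is at least $t$. Both frequencies are nonincreasing under extension. Hence this keeps every $P$ with $f(P)\ge t+\alpha$ and none with $f(P)<t-\alpha$, using $|\Sigma|$ queries per kept string.

## 3 Preliminaries

### 3.1 Privacy

We use composition, post-processing and group privacy [6]. We also use the exponential mechanism [18]: if a score changes by at most $\Delta$ between neighbors, then sampling with probability proportional to $\exp(\varepsilon_1\cdot\text{score})$ is $2\varepsilon_1\Delta$-DP.

The next lemma lets us calibrate noise to Euclidean norms under pure privacy. Obtaining pure privacy from a rarely activated Laplace perturbation is the idea behind Zou's input smoothing [22]. Appendix A proves the version we need.

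**Lemma 3.1.** *Let $U$ be a finite list of vectors of norm at most $\Gamma$. Let $\kappa\ge1$ and $\eta=e^{-\kappa^2/2}$. Independently for each nonzero $u\in U$, let $\xi_u$ be $\mathrm{Laplace}(1/\kappa)$ with probability $\eta$ and zero otherwise. Let $G$ be an independent standard Gaussian vector. For $\nu>0$, the density of*
$$Z=\nu\Bigl(G+\sum_u\xi_u\,u/\|u\|\Bigr)$$
*changes by a factor of at most $e^{4\kappa\Gamma/\nu}$ under translation by $\pm u$, for every $u\in U$.*

### 3.2 The Trie of Frequent Substrings

**Lemma 3.2 (from the main theorem of [11]).** *For some $\tau=O(\ell L^4/\varepsilon)$, there is an $\varepsilon$-DP algorithm with the following guarantee. With probability at least $1-\beta$, it takes $O(n\ell\log|\Sigma|+|\Sigma|)$ time and returns, as a trie, a set containing every string with at least $\tau$ exact occurrences and none with at most $\ell$.*

On success the trie has at most $n\ell+1$ nodes, because there are at most $n\ell^2$ substring occurrences. If it is larger, we keep only the root. We then process strings by increasing length, keeping $w$ only if both $w[1..|w|-1]$ and $w[2..|w|]$ were kept. Call the result $T$, and identify its nodes with strings.

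The set $T$ is always closed under substrings and has size at most $n\ell+1$. On success, every string outside $T$ has fewer than $\tau$ occurrences.

After $O(|T|L)$ preprocessing of $T$ and $O(|S|L)$ preprocessing of a string $S$, we can answer an *LCP query* in $O(L)$ time. Such a query asks for the longest common prefix of a suffix of $S$ and a suffix of a node of $T$. Indeed, suffix links give the longest prefix in $T$ of every suffix of $S$. A suffix of a node is itself a node, reached by jump pointers on the suffix links. The answer is the lowest common ancestor of these two nodes.

### 3.3 Centroid Decomposition

We pad texts on the right with copies of a symbol $\bot$ and patterns with copies of $\#$, both outside $\Sigma$. The *direction* of a padded string at $w\in T$ is "up" if $w$ is not its prefix. Otherwise it is the symbol that follows $w$.

The *search path* of the string is defined as follows. Start with the component $C=T$ and visit a fixed centroid $w$ of $C$. Continue in the component of $C-w$ that contains the parent of $w$ if the direction is "up", or the child $wc$ if the direction is $c$. Stop if there is no such component. Component sizes at least halve, so the path has at most $L+1$ nodes.

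A node *separates* two strings if it lies on both search paths and their directions there differ.

**Lemma 3.3.** *A padded text and a padded pattern have at most one separating node. They have one if their longest common prefix lies in $T$.*

*Proof.* The paths coincide until the directions first differ, and afterwards lie in disjoint components. This proves uniqueness.

Suppose the longest common prefix $p$ lies in the current component. If both directions at its centroid $w$ are "up", then $p$ is outside the subtree of $w$. If both are $c$, then $wc$ is a prefix of $p$. Either way, the next component exists and contains $p$. Components shrink, so the directions eventually differ. ∎

## 4 Algorithm

**Theorem 4.1.** *There are $\varepsilon$-DP algorithms for which the following hold with probability at least $1-\beta$.*

*(a) For fixed $k$, they use $O_k(n\ell L^{O(k)}+|\Sigma|)$ time and space to build a structure that answers a pattern $P$ in $O_k(|P|L+L^{O(k)})$ time. The error is*
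$$O_k\Bigl(\frac\ell\varepsilon L^4\bigl(L\min\{|\Sigma|,L\}\bigr)^{k/2}\Bigr)\ \text{ for }f^H,\qquad O_k\Bigl(\frac\ell\varepsilon L^{k+4}\Bigr)\ \text{ for }f^E.$$

*(b) For every $1\le k\le L$, with no bound on the running time, the error for $f^H$ is at most $\frac\ell\varepsilon L^4(C|\Sigma|L/k)^{k/2}$, where $C$ is an absolute constant.*

### 4.1 Prior Techniques

For exact matching, a suffix contributes to one path of a trie, and [2, 11] count along heavy paths. With mismatches, a suffix contributes to as many as $(\ell|\Sigma|)^k$ paths.

The $k$-errata trees of Cole, Gottlieb and Lewenstein [5] control this branching for non-private indexing, at a logarithmic cost per error. Section 4.4 builds on their idea. Private counting raises two further issues. The auxiliary tries of [5] depend on the data, so we reuse one private trie at every level, much as [11] reuses one trie across searches. Also, a position with several valid alignments must be counted once. The square-root rate requires a different construction, given in Section 4.3.

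### 4.2 Overview

Parse a string $S$ by repeatedly cutting off its shortest prefix outside $T$. This gives some number $\rho(S)$ of *phrases*, followed by a remainder in $T$.

Since $T$ is closed under substrings, every substring of $S$ outside $T$ covers the last symbol of a phrase. So $\rho(S)$ equals the maximum number of disjoint substrings of $S$ outside $T$. In particular, one edit changes $\rho$ by at most one, and passing to a substring does not increase it. Define
$$\mathcal P=\{P\in\Sigma^{1:\ell}:\rho(P)\le k\},\qquad \mathcal X=\{x\in\Sigma^{1:\ell}:\rho(x)\le 2k\}.$$
A phrase is a node of $T$ followed by a symbol, so $|\mathcal P|\le|\mathcal X|\le2^{O(kL)}$. We truncate each suffix in the dataset to its longest prefix in $\mathcal X$, and call the result an *item*. Each user has at most $\ell$ items.

**Lemma 4.2.** *Truncation changes neither frequency of any $P\in\mathcal P$. If the construction of $T$ succeeds, then $f^E(P)\le(k+1)(2k+1)\tau$ for every $P\notin\mathcal P$.*

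*Proof.* A string within $k$ edits of $P\in\mathcal P$ has $\rho\le2k$, which gives the first claim. If $P\notin\mathcal P$, fix $k+1$ disjoint substrings of $P$ outside $T$. A matching suffix contains one of them unchanged, at one of $2k+1$ offsets. Each substring has fewer than $\tau$ occurrences, and an occurrence together with an offset determines the suffix. ∎

We answer zero outside $\mathcal P$. On $\mathcal P$ we use a *factorization*: vectors $u_x$ for $x\in\mathcal X$ and vectors $v_P$ for patterns, indexed by *keys*, such that $\langle u_x,v_P\rangle$ reproduces the matching predicate. We write $\Gamma_u$ and $\Gamma_v$ for bounds on their norms, and $s$ for a bound on their support sizes.

### 4.3 Mismatches through Prediction

A *predictor* is a function $g:\Sigma^*\to\Sigma$. The *mistakes* of a string $z$ are
$$\mu(z)=\{(i,z_i):z_i\ne g(z[1..i-1])\}.$$
Note that $\mu(z)$ and $|z|$ determine $z$.

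After a context $c$, order $\Sigma$ by putting $g(c)$ first and the other symbols in a fixed order. Call $z$ a *reduct* of a string $x$ of the same length if, for every $i$, the symbol $z_i$ is no later than $x_i$ in the order after $z[1..i-1]$. Let $\Delta(x,z)$ be the set of positions where $x$ and $z$ differ.

**Lemma 4.3.** *Strings $x,y$ of equal length have exactly one common reduct $z$ with $\Delta(x,z)\cap\Delta(y,z)=\emptyset$. It satisfies $|\Delta(x,y)|=|\Delta(x,z)|+|\Delta(y,z)|$.*

*Proof.* Disjointness means that $z_i\in\{x_i,y_i\}$ for every $i$. Being a common reduct then forces $z_i$ to be the earlier of the two symbols. This defines $z$ from left to right. Exactly one of $x,y$ differs from $z$ at each mismatch, and neither differs elsewhere. ∎

For binary strings, $z$ is the sink of the subcube spanned by $x$ and $y$ in a unique sink orientation [21].

Fix a mistake budget $B$, and put $K=B+k$ and $\omega=\sqrt{|\Sigma|K/k}$. Call $P\in\mathcal P$ *tame* if every string within Hamming distance $k$ of $P$ has at most $B$ mistakes. We answer zero for patterns that are not tame.

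When a reduct $z$ of a prefix of $x$ is built from left to right, there is a choice only where $x_i\ne g(z[1..i-1])$. At such a position we either keep $x_i$, making a mistake, or change it to an earlier symbol. The list of these decisions is the *history*.

We consider histories with at most $k$ changes and at most $B$ mistakes. They have length at most $K$. Given $x$, a history determines $\mu(z)$ and the set of changed positions. The prefix lengths for which it is the complete history form an interval, ending just before the next choice or at $|x|$.

**The prediction factorization.**

- For $u_x$, take each such history, with $a$ changes. Split its interval into at most $2L$ dyadic intervals $I$. For each $I$ and each subset $J$ of the changed positions, put $\omega^{-a}$ at the key $(\mu(z),J,a,I)$.
- For $v_P$ with $P$ tame, take each reduct $z$ of $P$ with $b\le k$ changes. For each $J\subseteq\Delta(P,z)$, each $0\le a\le k-b$ and each of the at most $L+1$ dyadic intervals $I$ containing $|P|$, put $(-1)^{|J|}\omega^a$ at the key $(\mu(z),J,a,I)$.

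**The trie predictor**, used for part (a), parses its context and finds the remainder in $T$. It predicts the symbol leading to the child with the largest subtree, or a fixed symbol at a leaf. Its budget is $B=(2k+1)(L+1)$.

**The learned predictor**, used for part (b), needs only $B=25L$. Let $\mathcal P_2$ be the patterns in $\mathcal P$ whose length is a power of two. A *window* is a substring occurrence in $\mathcal D$ of such a length. For $H\subseteq\mathcal P_2$, let $\mathrm{cov}(H)$ count the windows within Hamming distance $k$ of a member of $H$ of the same length. Sample $H$ with probability proportional to
$$\exp\bigl(\varepsilon_1(\mathrm{cov}(H)-\lambda|H|)\bigr),\qquad \varepsilon_1=\frac{\varepsilon}{6\ell L},\quad\lambda=\frac1{\varepsilon_1}\ln\frac{3|\mathcal P|}{\beta}.$$

An *expert* is a member of $H$ followed by a possibly empty suffix of a member of $H$, cut or padded to length $\ell$. The predictor is weighted majority [17]. An expert that disagrees with the context in $j$ positions votes for its next symbol with weight $2^{-j}$, and the heaviest symbol wins. If $H$ is empty, it predicts a fixed symbol.

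### 4.4 Edits through Jumps

This construction handles both predicates over any alphabet. Let $\mathsf m$ denote the one being counted.

**Scripts.** A *script* is a sequence $\sigma\in\{(1,1),(1,0),(0,1)\}^k$ of *moves*. Its walk on padded strings $P,x$ starts at $(i,j)=(0,0)$ and repeats the following step.

1. If $P_{i+1}=\#$, accept.
2. Otherwise, if $P_{i+1}=x_{j+1}$, advance by $(1,1)$.
3. Otherwise, advance by the next move of $\sigma$, rejecting if none remains.

Matching equal leading symbols never increases the edit distance, which is the principle behind [15]. Appending $\bot$ to the text never decreases it. Hence $\mathrm{ed}(x,P)=1$ exactly when some script accepts. Also, $\mathrm{ham}(x,P)=1$ exactly when the script $(1,1)^k$ accepts and $|x|\ge|P|$.

Fix an order on the scripts. Let $\mathsf m_\sigma(x,P)=1$ if $\mathsf m(x,P)=1$ and $\sigma$ is the first accepting script. Then $\mathsf m=\sum_\sigma\mathsf m_\sigma$.

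*Row $i$* of the pair consists of the outcomes of the tests $P_i=\#$, $x_i=\bot$, and $P_i=x_{i+\delta}$ for $|\delta|\le k$. Here $x_j=\bot$ for $j\le0$. One automaton with $O_k(1)$ states computes every $\mathsf m_\sigma$ from the rows. It ignores rows with $P_i=\#$. It remembers whether $x_i=\bot$ has occurred and, for each script, either rejection or the number of moves used. That number determines $j-i$.

**Jumps.** We divide an accepting walk into jumps. At $(i,j)$, let $w$ be the node separating the remainders $P[i+1..]$ and $x[j+1..]$. If there is none, the walk is *lost*. Otherwise $w$ is a prefix of at least one remainder, and there are three types of jump.

1. If $w$ is a prefix of only the pattern remainder, follow the walk until the first coordinate reaches $i+|w|$.
2. If $w$ is a prefix of only the text remainder, follow it until the second coordinate reaches $j+|w|$ or the walk accepts.
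3. If $w$ is a prefix of both, follow it through $w$ and for one more step. The next symbols differ, so this step is a move or an acceptance.

Every non-accepting jump uses a move, so there are at most $k+1$ jumps. The *record* $\theta$ lists $\sigma$ and, for each jump, its node, its type and its number of moves. The record determines the starting point of every jump.

Call $x$ *consistent* with $\theta$ if, for each jump:

- the node $w$ lies on the search path of the text remainder;
- $w$ is or is not a prefix of that remainder, as the type prescribes;
- in type 1, simulating the walk against $w$ uses the recorded number of moves without rejecting.

Consistency of $P$ is symmetric, with type 2 in place of type 1. It also requires acceptance in the last jump and in no earlier one, which $P$ and $\theta$ determine.

By Lemma 3.3 and induction on the jumps, $\theta$ is the record of its script on $(x,P)$ if and only if both strings are consistent with $\theta$ and the symbols after $w$ differ in every type 3 jump.

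**Lemma 4.4.** *For every record $\theta$ with script $\sigma$, there are $e=O_k(1)$ equality tests $\phi_t(x)=\psi_t(P)$ and a Boolean function $\Phi_\theta$ of their outcomes with the following property. If $x$ and $P$ are consistent with $\theta$, then $\Phi_\theta=1$ exactly when $\theta$ is their record and $\mathsf m_\sigma(x,P)=1$.*

*Proof.* One test per type 3 jump decides whether $\theta$ is the record. Assume that it is.

Let the jumps have nodes $w_1,\dots,w_r$ and starting points $(i_0,j_0),\dots,(i_{r-1},j_{r-1})$. Put $i_r=i_{r-1}+|w_r|$. Then $|P|\le i_r+k$, so only rows up to $i_r+k$ matter. Call a row *critical* if its index is within $2k$ of some $i_h$. There are $O(k^2)$ critical rows. We include all their entries as tests.

The other rows form at most $r$ runs, of the form $i_{h-1}+2k<i<i_h-2k$. If jump $h$ has type 1 or 3, then $P_i$ is a known symbol of $w_h$ throughout the run. So $x$ and $\theta$ determine these rows.

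Suppose jump $h$ has type 2. The two coordinates of the walk differ by at most $k$, so throughout the run
$$j_{h-1}<i-k\qquad\text{and}\qquad i+k<i_h-k\le j_{h-1}+|w_h|.$$
Thus $x_{i-k},\dots,x_{i+k}$ are known symbols of $w_h$, and $P$ and $\theta$ determine these rows.

In both cases one side can compute the automaton's transition function over the run. This function has $O_k(1)$ bits, and we turn each bit into a test by comparing it with the constant 1. The transition functions and the critical rows together determine $\mathsf m_\sigma$. ∎

**The jump factorization.** Write $\Phi_\theta$ as a multilinear polynomial in the test outcomes, with coefficients $c_{\theta,J}$ for $J\subseteq\{1,\dots,e\}$. Then $|c_{\theta,J}|\le2^e$.

- For each $\theta$ consistent with $x$ and each $J$, the vector $u_x$ has entry 1 at the key $(\theta,J,(\phi_t(x))_{t\in J})$.
- For each $\theta$ consistent with $P$ and each $J$, the vector $v_P$ has entry $c_{\theta,J}$ at the key $(\theta,J,(\psi_t(P))_{t\in J})$.

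### 4.5 Computing Noisy Frequency Counts

There are too many keys to perturb each one, so we hash them and take medians, as in [3, 20]. Choose an integer $\Lambda=O(kL)$ with $2^\Lambda\ge\max\{|\mathcal X|,6/\beta\}$. Set
$$R=6\Lambda+1,\quad W=60n\ell s^2,\quad \eta=2^{-2\Lambda},\quad\kappa=\sqrt{2\ln(1/\eta)},\quad\nu=\frac{24\ell\kappa\sqrt R\,\Gamma_u}{\varepsilon}.$$

**Algorithm 1: Private release of approximate frequencies.**

1. Construct $T$ with parameters $\varepsilon/3$ and $\beta/3$. For part (b), also sample $H$.
2. Draw $R$ independent hash functions from keys to $\{1,\dots,W\}$, each with collision probability at most $2/W$.
3. Define $\hat u_x\in\mathbb R^{R\times W}$ by copying $u_x$ into each of $R$ tables through the corresponding hash function. If two keys of $u_x$ collide in a table, use zero for that whole table. Thus $\|\hat u_x\|\le\sqrt R\,\Gamma_u$.
4. Release the outputs of steps 1 and 2, and $Y=\sum_{\text{items }x}\hat u_x+Z$. Here $Z$ is the noise of Lemma 3.1 for the list $(\hat u_x)_{x\in\mathcal X}$.

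To estimate the frequency of a pattern not answered by zero, we compute in each table the sum of the entries of $v_P$ times the cells of $Y$ to which their keys hash. We return the median over the tables.

For part (a), we use the prediction factorization for $f^H$ when $|\Sigma|\le L$, and the jump factorization in all other cases. Part (b) uses the prediction factorization with the learned predictor.

## 5 Analysis

### 5.1 Correctness

**Lemma 5.1.** *For every predictor, the prediction factorization satisfies $\langle u_x,v_P\rangle=\mathrm{ham}(x,P)$ for all tame $P$. Its norm bounds can be chosen with*
$$\Gamma_u\Gamma_v=O\bigl(KL\sqrt k\,e^{2k}(|\Sigma|K/k)^{k/2}\bigr).$$

*Proof.* For any length in $I$, the mistake set in a key determines $z$, and hence the history. So no key of either vector is assigned twice.

If $|x|<|P|$, the vectors share no key. Otherwise let $x'=x[1..|P|]$. The powers of $\omega$ cancel, and exactly one dyadic piece of a history's interval contains $|P|$ when that interval does. Therefore
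$$\langle u_x,v_P\rangle=\sum_z\ \sum_{J\subseteq\Delta(x',z)\cap\Delta(P,z)}(-1)^{|J|},$$
where $z$ ranges over the common reducts with $|\Delta(x',z)|+|\Delta(P,z)|\le k$. Tameness ensures that none of them exceeds the mistake budget. The inner sum is 1 if the intersection is empty and 0 otherwise. Lemma 4.3 now gives the identity.

A string has at most $(K+1)\binom Ka|\Sigma|^a$ histories with $a$ changes. Each has $2^a$ choices of $J$. Moreover,
$$\sum_a\binom Ka\Bigl(\frac{2|\Sigma|}{\omega^2}\Bigr)^a=\Bigl(1+\frac{2k}K\Bigr)^K\le e^{2k}.$$
Hence $\|u_x\|^2\le2L(K+1)e^{2k}$. A reduct of $P$ with $b$ changes produces entries of magnitude at most $\omega^{k-b}$. The same sum gives $\|v_P\|^2\le(L+1)(k+1)(K+1)e^{2k}\omega^{2k}$. ∎

**Lemma 5.2.** *For the trie predictor, every $P\in\mathcal P$ is tame. For the learned predictor and $k\le L$, with probability at least $1-\beta/3$, every $P\in\mathcal P$ with $f^H(P)\ge2\lambda$ is tame.*

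*Proof.* A mistake of the trie predictor either ends a phrase or at least halves the current subtree. So it makes at most $(\rho(z)+1)(L+1)$ mistakes on $z$. Within distance $k$ of $\mathcal P$ we have $\rho(z)\le2k$, which proves the first claim.

For the second, fix $Q\in\mathcal P_2$ and condition on $H\setminus\{Q\}$. Let $\gamma_Q$ be the number of windows covered by $Q$ and by no other member of $H$. The conditional odds of $Q\in H$ are $\exp(\varepsilon_1(\gamma_Q-\lambda))$. Call $Q$ *bad* if $Q\in H$ and $\gamma_Q=0$, or if $Q\notin H$ and $\gamma_Q\ge2\lambda$. This has probability at most $e^{-\varepsilon_1\lambda}$. So with probability at least $1-\beta/3$, no $Q$ is bad.

On that event, each member of $H$ has a window of its own, so $|H|\le n\ell L$ and there are at most $2^{5L}$ experts. Also, every $Q\in\mathcal P_2$ with $f^H(Q)\ge2\lambda$ either belongs to $H$ or shares a window with a member of $H$. In both cases it is within distance $2k$ of $H$.

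Now let $P\in\mathcal P$ have $f^H(P)\ge2\lambda$. Its prefix and suffix of length $2^{\lfloor\log|P|\rfloor}$ lie in $\mathcal P_2$, are at least as frequent, and cover $P$. Hence some expert disagrees with $P$ in at most $4k$ positions.

On a string within distance $k$ of $P$, that expert keeps weight at least $2^{-5k}$. At each mistake the correct symbol has at most half the total weight, so the total is multiplied by at most $3/4$. The number of mistakes is therefore at most $(5L+5k)/\log(4/3)\le25L$. ∎

**Lemma 5.3.** *The jump factorization has $s=O_k(L^{k+1})$ and $\Gamma_u\Gamma_v=O_k(L^{k+1})$. If the construction of $T$ succeeds, then for every $P\in\mathcal P$,*
$$0\le f(P)-\sum_{\text{items }x}\langle u_x,v_P\rangle\le O_k(L^k\tau).$$

*Proof.* Given one of the strings and the preceding jumps, a consistent jump has at most $L+1$ possible nodes and $O(k)$ other choices. So each string is consistent with $O_k(L^{k+1})$ records. Each record gives $O_k(1)$ entries of size $O_k(1)$, which proves the first claim.

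By Lemma 4.4, $\langle u_x,v_P\rangle$ is 1 if $\mathsf m(x,P)=1$ and the walk of the first accepting script is not lost. Otherwise it is 0.

A lost walk stops at some $(i,j)$ after at most $k$ jumps consistent with $P$. For fixed $P$, there are $O_k(L^k)$ possibilities for $(i,j)$. By Lemma 3.3, the longest common prefix of the remainders is outside $T$. So the shortest prefix of $P[i+1..]$ outside $T$ occurs in $x$ at position $j+1$. That string has fewer than $\tau$ occurrences, and each occurrence determines at most one item. ∎

**Lemma 5.4.** *Fix the factorization. With probability at least $1-\beta/3$, all $\xi_u$ are zero and every median is within $O(\ell\Lambda\Gamma_u\Gamma_v/\varepsilon)$ of $\sum_{\text{items }x}\langle u_x,v_P\rangle$.*

*Proof.* Some $\xi_u$ is nonzero with probability at most $2^{-\Lambda}$. Condition on all of them being zero, and fix $P$ and a table.

Consider the pairs of distinct keys that lie in one item's vector, or that consist of a key of $v_P$ and a key of $v_P$ or of an item. There are at most $3n\ell s^2$ such pairs. With probability at least $0.9$, none collides. The table then reports the desired sum plus a centered Gaussian of variance at most $\nu^2\Gamma_v^2$.

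So each table independently has error at most $2\nu\Gamma_v$ with probability at least $0.85$. By Hoeffding's inequality, the median fails with probability at most $e^{-0.245R}\le2^{-2\Lambda}$. A union bound over $\mathcal P$ gives total failure probability at most $2\cdot2^{-\Lambda}\le\beta/3$. Finally, $\nu=O(\ell\Lambda\Gamma_u/\varepsilon)$. ∎

**The error bounds of Theorem 4.1.** The three success events hold together with probability at least $1-\beta$. Patterns outside $\mathcal P$ then have error $O(k^2\tau)$, where $\tau=O(\ell L^4/\varepsilon)$. For patterns in $\mathcal P$ there are three cases.

- With the trie predictor, $K=O(kL)$. Lemmas 5.1, 5.2 and 5.4 give error $O_k(\frac\ell\varepsilon L^3(|\Sigma|L)^{k/2})$.
- With jumps, Lemmas 5.3 and 5.4 give error $O_k(L^k\tau+\frac\ell\varepsilon L^{k+2})=O_k(\frac\ell\varepsilon L^{k+4})$.
- With the learned predictor, $K\le26L$. Tame patterns have error at most $\frac\ell\varepsilon L^3(C|\Sigma|L/k)^{k/2}$. The others have frequency below $2\lambda=O(k\ell L^2/\varepsilon)$.

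The first two cases prove part (a). The third proves part (b), after enlarging $C$ to absorb polynomial factors in $k$.

### 5.2 Privacy

**Lemma 5.5.** *Algorithm 1 is $\varepsilon$-DP.*

*Proof.* Constructing $T$ is $\varepsilon/3$-DP. A user has at most $\ell L$ windows, so sampling $H$ is $\varepsilon/3$-DP.

Fix any outcomes of these steps and any hash functions. The list $(\hat u_x)_{x\in\mathcal X}$ is then public, and its norm bound holds whether or not the earlier steps succeeded. Replacing a user adds or subtracts at most $2\ell$ vectors from this list. By Lemma 3.1, the log-density of $Y$ changes by at most $2\ell\cdot4\kappa\sqrt R\,\Gamma_u/\nu=\varepsilon/3$. Composition completes the proof. ∎

### 5.3 Performance

**Lemma 5.6.** *On the success events above, the algorithms of part (a) meet the stated time and space bounds.*

*Proof.* Building $T$, its centroid decomposition and the LCP structures takes $O(n\ell L^2+|\Sigma|)$ time. Each suffix is truncated by skipping $O(k)$ phrases.

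For the trie predictor, we enumerate histories depth first. The predictions follow a heavy path of $T$, and the rest of that path is a suffix of its leaf. So one LCP query reaches the next choice or the end of the path. A reduct has at most $3k$ phrases, so extending a history takes $O(k)$ queries. Since $|\Sigma|\le L$, there are $O_k(L^{O(k)})$ histories and keys, each of $O_k(L)$ words.

For jumps, a search path takes $O(L)$ LCP queries, and simulating a jump takes $O(k)$. Over a run of non-critical rows, each script meets at most $k+1$ mismatches from any starting state. So the transition function takes $O_k(1)$ LCP queries between the string and $w_h$.

In both cases a vector is computed in $O_k(L^{O(k)})$ time, and the tables have $O_k(n\ell L^{O(k)})$ cells. To sample $Z$, pad the list to $2^\Lambda$ entries and toss one coin of bias $(1-\eta)^{2^\Lambda}$ to decide whether all $\xi_u$ are zero. The list is enumerated only if they are not.

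A query preprocesses $P$, computes $\rho(P)$ and $v_P$, and reads at most $Rs$ cells. ∎

This completes the proof of Theorem 4.1.

## 6 Lower Bounds

The bounds in this section concern the release of frequencies and place no restriction on running time. The first proof uses an eigenspace of the Hamming scheme, in the spirit of Fourier reconstruction attacks [7].

**Theorem 6.1.** *Let $q,m$ be integers with $2\le q\le|\Sigma|$, $m\ge\max\{4qk,2000\}$, $q^m\le\varepsilon n$ and $\ell\ge20m$. If an $\varepsilon$-DP algorithm releases $f^H$ with error $\alpha$ with probability at least $2/3$ on every dataset, then*
$$\alpha\ge\frac{c\,\ell}{\varepsilon m^2}\Bigl(\frac{qm}{900k}\Bigr)^{k/2}$$
*for an absolute constant $c>0$. The same holds for $f^E$ if $|\Sigma|\ge(q+1)m$.*

*Proof.* **Encoding.** Let $r=\lfloor\ell/(20m)\rfloor$. We encode each $x\in\mathbb Z_q^m$ as a user's string and each $y\in\mathbb Z_q^m$ as a pattern, so that the user contributes $rA(x,y)$ to the pattern's frequency. Here $A(x,y)=c_j$ when $x,y$ are at Hamming distance $j$, with $c_k=1$ and $c_j=0$ for $j>k$. There is also a *dummy* string that contributes nothing.

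For mismatches, take a uniformly random marker $F\in\{0,1\}^{19m}$. Encode $x$ as $(Fx)^r$ and $y$ as $Fy$. A nonzero cyclic shift modulo $20m$ maps at least $18m$ marker positions to marker positions, and at least $6m$ of these pairs are disjoint. So it creates at most $k$ mismatches between markers with probability $e^{-\Omega(m)}$. A union bound gives a marker with more than $k$ ones for which no shifted window can match. We obtain $c_j=1$ for $j\le k$, with the all-zero string as the dummy.

For edits, give each of the $m$ coordinates its own $q$ symbols. Let $F$ consist of $k+1$ further distinct symbols. Encode $y$ as $Fy$, and encode $x$ as $r$ copies of $Fx$, each preceded by $2k+1$ blanks. The dummy is all blanks.

An alignment of cost at most $k$ matches a symbol of $F$, and all its matches lie in one copy. If it starts at offset $\delta$ from that copy, it costs at least $|\delta|$ before its first match and at least $j$ after it. The cost $|\delta|+j$ is attainable for $|\delta|\le k$. Hence $c_j=2(k-j)+1$ for $j\le k$.

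**A large eigenspace.** Let $M=q^m$. The characters of $\mathbb Z_q^m$ diagonalize $A$. A character whose index has $h$ zero coordinates has eigenvalue
$$\lambda(h)=\sum_{j\le k}c_j\,[t^j]\,(1-t)^m\Bigl(1+\frac{qt}{1-t}\Bigr)^h .$$
This is a polynomial in $h$ with leading term $q^kh^k/k!$.

Put $\gamma=\lfloor\sqrt{m/(qk)}\rfloor$. The $k$-th difference of $\lambda$ with step $\gamma$ equals $(q\gamma)^k$. So for some $h=\lfloor m/q\rfloor+i\gamma$ with $0\le i\le k$,
$$|\lambda(h)|\ge(q\gamma/2)^k\ge\bigl(qm/(16k)\bigr)^{k/2}.$$
This $h$ satisfies $|h-m/q|\le\sqrt{km/q}$ and $1\le h\le3m/4$.

Let $\Pi$ be the orthogonal projection onto the characters with $h$ zero coordinates. It is real and annihilates constants. Its diagonal entries all equal $p=\Pr[\mathrm{Bin}(m,1/q)=h]$, and its rank is $d=pM\ge m$. The standard entropy bound on binomial probabilities, with $\mathrm{KL}\le\chi^2$, gives
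$$p\ge\frac1{m+1}\exp\Bigl(-\frac{(h-m/q)^2}{(m/q)(1-1/q)}\Bigr)\ge\frac{e^{-2k}}{m+1}.$$

**The attack.** Draw independent bits $b_x$ with mean $\pi=p/1000$, and let $\bar b_x=b_x-\pi$. Assign $t=\lfloor1/\varepsilon\rfloor$ users to each $x$. They hold the encoding of $x$ if $b_x=1$, and the dummy otherwise. All remaining users hold the dummy.

The true answer vector is $rtAb$. Apply $\Pi/(rt\lambda(h))$ to the released answers. On success, the result is within $\zeta\sqrt M$ of $\Pi\bar b$, where $\zeta=\alpha/(rt|\lambda(h)|)$.

Normalize the result to a unit vector $w$, leaving it zero if it is zero. Then $\langle w,\bar b\rangle\ge\|\Pi\bar b\|-2\zeta\sqrt M$ on success, and $\langle w,\bar b\rangle\ge-\|\Pi\bar b\|$ always. Hence
$$\mathbb E\langle w,\bar b\rangle\ge\tfrac13\mathbb E\|\Pi\bar b\|-2\zeta\sqrt M .$$

Let $v=\pi(1-\pi)$. The variable $\|\Pi\bar b\|^2$ has mean $vd$. Its variance is at most $vdp+2v^2d\le2(vd)^2$, since $d\ge2000$. Hölder's inequality then gives
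$$\mathbb E\|\Pi\bar b\|\ge\sqrt{vd/3}\ge0.018\,p\sqrt M .$$

On the other hand, changing one bit changes $t\le1/\varepsilon$ users. By group privacy, the posterior probability of $b_x=1$ given $w$ lies in $[\pi/e,e\pi]$. Therefore
$$\mathbb E\langle w,\bar b\rangle\le2\pi\,\mathbb E\|w\|_1\le0.002\,p\sqrt M .$$
The last three displays give $\zeta\ge p/500$. The theorem follows from $r\ge\ell/(40m)$, $t\ge1/(2\varepsilon)$ and $16e^4<900$. ∎

**Corollary 6.2.** *Let $n$ be large, $n^{-1/2}\le\varepsilon\le1$, $20\log n\le\ell\le n^{O(1)}$, $|\Sigma|\le n^{O(1)}$ and $\beta=1/3$, so that $L=\Theta(\log n)$.*

*(a) For fixed $k$, releasing $f^H$ requires error $\Omega_k(\frac\ell\varepsilon L^{-3}(L\min\{|\Sigma|,L\})^{k/2})$. If $|\Sigma|\ge\log^2n$, releasing $f^E$ requires error $\Omega_k(\frac\ell\varepsilon L^{k-3})$.*

*(b) For constant $|\Sigma|$ and $1\le k\le(\log n)/6000$, there are constants $c,C>0$ such that the optimal error for $f^H$ lies between*
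$$\frac\ell\varepsilon L^{-2}(cL/k)^{k/2}\qquad\text{and}\qquad\frac\ell\varepsilon L^4(CL/k)^{k/2}.$$
*In this range it is at most $\frac\ell\varepsilon n^{o(1)}$ if and only if $k=o(\log n)$.*

*Proof.* Take $m=\lfloor\log(\varepsilon n)/\log q\rfloor$ in Theorem 6.1.

For (a), let $q=\min\{|\Sigma|,\lfloor\log n/(20k\log\log n)\rfloor\}$. The hypotheses hold, and $qm=\Omega_k(L\min\{|\Sigma|,L\}/\log^2L)$. One factor of $L$ absorbs the powers of $\log L$.

For (b), let $q=2$, and use Theorem 4.1(b) for the upper bound. Since $m\ge2000k$, the last factor in Theorem 6.1 is at least $2^k$, which is $n^{\Omega(1)}$ when $k=\Omega(\log n)$. When $k=o(\log n)$, we have $(CL/k)^{k/2}=n^{o(1)}$. ∎

The *$k$-mismatch document frequency* of $P$ is the number of users whose string contains $P$ with at most $k$ mismatches. For exact matching, document frequencies can be released with error $\tilde O(\ell/\varepsilon)$ [2]. This fails as soon as $k=1$. The proof is in Appendix A.

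**Theorem 6.3.** *Fix $k\ge1$. Let $\ell$ be large, $|\Sigma|\ge2\ell$ and $n\ge\ell^{k+1}/\varepsilon$. Every $\varepsilon$-DP algorithm that releases all $k$-mismatch document frequencies with error $\alpha$ with probability at least $2/3$ has $\alpha=\Omega_k(\ell^{1+k/2}/\varepsilon)$.*

## 7 Conclusion

For any fixed number of mismatches or edits, private substring counting retains near-linear running time and error $\tilde O(\ell/\varepsilon)$. A mismatch costs a factor $\sqrt{\log n}$ over constant alphabets and $\log n$ over large ones, and these rates cannot be improved.

Several questions remain. We have not determined the cost of an edit over constant alphabets, or removed the fixed logarithmic gap between our bounds. The algorithm of Theorem 4.1(b) is inefficient. The constants in the jump factorization are doubly exponential in $k$, so a practical algorithm for edits will need further ideas.

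## A Deferred Proofs

*Proof of Lemma 3.1.* Let $\varphi$ be the standard normal density, and let $h$ be its convolution with $\frac\kappa2e^{-\kappa|t|}$. We show that $p=(1-\eta)\varphi+\eta h$ satisfies $|p'|\le4\kappa p$.

We always have $|h'|\le\kappa h$. For $|t|\le4\kappa$ we also have $|\varphi'|\le4\kappa\varphi$, which gives the claim there.

For $|t|>4\kappa$, restrict the Gaussian in the convolution to lie between 0 and $t$. This gives $h(t)\ge\frac\kappa5e^{-\kappa|t|}$. Since $|t|\ge4$,
$$\kappa\eta h(t)\ge\tfrac15e^{-\kappa^2/2-\kappa|t|}\ge\tfrac15e^{-9t^2/32}\ge|t|\varphi(t)=|\varphi'(t)|.$$
So $|p'|\le2\kappa\eta h\le2\kappa p$ in this range.

Now fix a nonzero $u\in U$ and condition on all the other variables $\xi$. Up to translation, $Z/\nu$ has density $p$ along $u$ and is an independent Gaussian in the orthogonal directions. Translating $Z$ by $\pm u$ therefore changes its conditional log-density by at most $4\kappa\|u\|/\nu$. Averaging over the conditioning preserves this bound. ∎

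*Proof of Theorem 6.3.* Let $t=k+1$ and $d=\lfloor(\ell-2k)/t\rfloor$. A user holds vectors $x^1,\dots,x^t\in\{\pm1\}^d$. Its string lists the $td$ symbols $(j,i,x^j_i)$, with $k$ blanks at each end.

A pattern of $t$ non-blank symbols occurs with at most $k$ mismatches exactly when one of its symbols appears in the string. So the document frequencies determine how many users have any prescribed signs at $x^1_{i_1},\dots,x^t_{i_t}$. Signed sums of these counts recover each entry of $\sum x^1\otimes\dots\otimes x^t$ within $2^t\alpha$.

Let $a$ be a uniformly random sign tensor with slices $a_1,\dots,a_d$ along its first coordinate. Put $n_0=\lfloor cd^t/\varepsilon\rfloor$ for a small constant $c$ depending on $k$. Generate $n_0$ users independently, by drawing $x^2,\dots,x^t$ uniformly and setting
$$x^1_i=\operatorname{sign}\langle a_i,x^2\otimes\dots\otimes x^t\rangle,$$
with $\operatorname{sign}0=1$. Fix the other users. Let $X$ be the tensor sum of the generated users, and let $\tilde X$ be its estimate after subtracting the fixed users. Put $Q=n_0\sqrt d$.

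Bonami's lemma [19] states that $\mathbb Eg^4\le9^k(\mathbb Eg^2)^2$ for a polynomial $g$ of degree $k$ in independent signs. By Hölder's inequality, $\mathbb E|g|\ge3^{-k}(\mathbb Eg^2)^{1/2}$. Hence the nonnegative variable $\langle a,X\rangle/\|a\|$ has mean at least $3^{-k}Q$.

Given $a$, each slice of one user's expected tensor has norm at most 1, by Bessel's inequality. So for large $d$,
$$\mathbb E\|X\|^2\le n_0d^t+n_0^2d\le2Q^2 .$$
By the Paley–Zygmund and Markov inequalities, with probability $\Omega_k(1)$ we have both $\langle a,X\rangle/\|a\|\ge3^{-k}Q/2$ and $\|X\|=O_k(Q)$.

Suppose that $2^t\alpha d^{t/2}\le3^{-k}Q/4$. Then with probability $\Omega_k(1)$, the cosine between $\tilde X$ and $a$ is at least a constant $c_1>0$ that depends only on $k$.

If the algorithm is instead run on a fixed dataset, its output is independent of $a$. By Hoeffding's inequality, this event then has probability at most $e^{-c_1^2d^t/2}$. Group privacy bounds the ratio of the two probabilities by $e^{\varepsilon n_0}\le e^{cd^t}$. For $c\le c_1^2/4$ and large $d$, this is a contradiction. Therefore
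$$\alpha=\Omega_k(Q/d^{t/2})=\Omega_k(\ell^{1+k/2}/\varepsilon).\qquad∎$$

## B Related Work

**Exact Substrings and Prefixes.** The closest results are [2] and [11], and we use the latter as a subroutine. Lebeda and Wu [16] obtain optimal error for frequent prefixes. They analyze an exponential mechanism over sets one element at a time, as does Lemma 5.2. All three papers concern exact matching.

**Approximate Matching.** Chen et al. [4] find DNA motifs privately through an $n$-gram model and evaluate the method experimentally. Andoni et al. [1] count near neighbors privately, but allow points somewhat beyond the query radius to be counted. Our radius is exact. We know of no earlier bound of $\tilde O(\ell/\varepsilon)$ for all patterns with even one mismatch.

**General Query Release.** Fitzsimons [9] and Zou [22] attain the square-root rate for arbitrary queries under pure privacy. PREM [10] has additive error polylogarithmic in $n$, but it uses approximate privacy and adds a multiplicative error. Releasing a noisy factorization is a standard method; see [8]. Our contribution is the two factorizations and their construction from private information. The link between prediction and low-degree orientations of the cube goes back to [13].

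**Lower Bounds.** Theorem 6.3 reduces from marginal queries, whose reconstruction bounds were studied in [14]. Its proof is a packing argument in the style of [12].
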